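# On the Memory Cost of a Warm Start for Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Garber's adversarially-perturbed spiked-covariance model, each data point in $\mathbb R^d$ is an i.i.d. sample plus an arbitrary vector of norm at most $V$. Let $\lambda_1$ and $\delta$ be the top eigenvalue and the eigengap of the covariance. When $\rho=V\sqrt{\lambda_1}/\delta$ is a small constant, nonconvex online gradient ascent attains sublinear regret with linear memory, provided it is handed a warm start. We ask how much memory it takes to produce that warm start.

When the perturbation may depend on the current sample and on the learner's state, the answer is $\tilde\Theta(d+\rho^2d^2)$ bits. The lower bound applies to every deterministic or randomized algorithm, and already to the standard Gaussian spiked model. For constant $\rho$, an algorithm with $d^{2-\Omega(1)}$ bits correlates with the principal component essentially no better than random guessing for $\exp(d^{\Omega(1)})$ rounds, and suffers linear regret. The proof uses a potential defined by a random subspace and a maximum principle for the adversary's value function.

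## 1 Introduction

In Online Principal Component Analysis, a learner chooses a unit vector $w_t\in\mathbb R^d$ and then observes a data point $x_t$. Its performance over $N$ rounds is measured by
$$\mathrm{regret}=\lambda_1\Big(\sum_{t=1}^N x_tx_t^\top\Big)-\sum_{t=1}^N(w_t^\top x_t)^2 .$$
The classical algorithms solve a convex relaxation and store a $d\times d$ matrix [18]. Nonconvex online gradient ascent (OGA), also known as Oja's algorithm [13], stores a single vector.

Garber [7] proved regret bounds for OGA on streams $x_t=q_t+v_t$, where the $q_t$ are i.i.d. and the $v_t$ are adversarial with $\|v_t\|\le V$. His result has two requirements. The ratio $\rho=V\sqrt{\lambda_1}/\delta$ must be below a constant, and OGA must begin at a *warm start*, a vector already well correlated with the principal component.

The second requirement looks like a technicality, and [7] meets it by taking the top eigenvector of the empirical covariance of an initial segment. That step stores either the covariance or the segment. On high-dimensional data with a flat noise spectrum, both take the quadratic memory that OGA was meant to avoid. This suggests the question:

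<p align="center"><i>How much memory does it take to obtain the warm start?</i></p>

We answer it up to logarithmic factors, for perturbations that may depend on the current sample and on the learner's state. For a deterministic learner, such as that of [7], dependence on the state is just dependence on past data. The answer is
$$\tilde\Theta\big(d+\rho^2d^2\big)\ \text{bits}.$$
So the square of the ratio in Garber's assumption is the fraction of a $d\times d$ matrix that a learner must be able to store. With a warm start, $\tilde O(d)$ bits suffice for every $\rho\le1/100$. Without one, they suffice only for $\rho=\tilde O(d^{-1/2})$, however large the polynomial number of samples.

The lower bound is our main contribution. The upper bounds adapt known methods, and are included to show that it is tight.

### 1.1 Related work

For streams fixed in advance, Zheng [19] showed that OGA with a deterministic constant step size can have linear regret. Buzaglo, Garber, Hazan and Shamir [4] showed that a random step size gives nearly optimal regret in linear memory, and left adaptive adversaries open. As they recall, an unrestricted adversary who sees the iterate defeats OGA trivially. Our lower bound covers all algorithms, and our adversary may only move a sample of norm about $\sqrt d$ by a distance less than $1$.

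The closest upper bound is the noisy power method of Hardt and Price [9]. With $m$ vectors, it tolerates noise of order $\delta\sqrt{m/d}$ along the principal component. Our Algorithm 1 is a deterministic variant of it. Theorem 1 shows that, in our model, no algorithm with comparable memory improves the factor $\sqrt{m/d}$ by more than logarithms.

Memory lower bounds are known for top eigenvectors of worst-case and randomly ordered streams [14, 10], and for sparse PCA from clean samples [8]. These use inputs that do not depend on the learner. Such inputs cannot give our result, because for them linear memory suffices (Proposition 1). Our dichotomy between memory and samples has the form of Raz's theorem for parity learning [15], but here the unperturbed problem is easy.

Adversaries who see the state are called *white-box*. Ajtai et al. [1] prove white-box lower bounds from deterministic communication complexity, with an adversary who writes the entire stream. For linear sketches, a related obstruction is the impossibility of deterministic $\ell_2/\ell_2$ sparse recovery from few measurements [6].

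## 2 Assumptions and Results

### 2.1 The model

**Assumption 1.** The data are $x_t=q_t+v_t$, where:

1. The $q_t$ are i.i.d. from a zero-mean distribution $\mathcal D$ supported in the ball of radius $R$. Its covariance $Q$ has top eigenvalue $\lambda_1$, unit top eigenvector $u$, and eigengap $\delta=\lambda_1-\lambda_2>0$.
2. Each $v_t$ satisfies $\|v_t\|\le V$. It may depend on $\mathcal D$, on $q_t$, and on the past, including the learner's current memory state.
3. The ratio $\rho:=V\sqrt{\lambda_1}/\delta$ is at most $1/100$.

Up to the constant, item 3 is the condition $\delta>V\sqrt{2\lambda_1+V^2}$ of [7]. The assumption stated in [7] allows arbitrary bounded $v_t$. Its concentration argument, however, treats $q_tv_t^\top$ as centered, which covers perturbations chosen before $q_t$ is drawn. We let $v_t$ depend on $q_t$, so we reprove the warm-start guarantee for this adversary.

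Write $\Delta(w)=\lambda_1-w^\top Qw$. A unit vector $w$ is a *warm start* if $\Delta(w)\le\delta/4$. This holds if $(w^\top u)^2\ge1-\delta/(4\lambda_1)$, and it implies $(w^\top u)^2\ge3/4$.

An *$S$-bit algorithm* carries between rounds a state $s_t$ from a set $\mathcal S$ of size at most $2^S$. It computes $w_t$ from $s_t$, and $s_{t+1}$ from $(s_t,x_t)$, by arbitrary Borel rules. These rules may depend on $t$ and use fresh random coins. The initial state may be random, and computation within a round is unrestricted.

**The hard distributions.** Fix $\theta\in(0,1/3]$ and put $\Sigma_u=I+\theta uu^\top$. Let $\mathcal D_u$ be the law of
$$\Sigma_u^{1/2}\xi\cdot\mathbf 1\{\|\xi\|\le2\sqrt d\},\qquad \xi\sim N(0,I).$$
The truncation only serves to make the support bounded. The covariance is $\gamma\Sigma_u$, where $\gamma\in[0.99,1]$ for large $d$. Hence $\delta=\gamma\theta$, we may take $R=3\sqrt d$, and $V/\theta\le\rho\le1.2\,V/\theta$.

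### 2.2 Main results

**Theorem 1 (lower bound).** There is a universal constant $C$ such that the following holds. Let $\theta\in(0,1/3]$, $\rho\le1/100$, $p\in(0,1/10]$ and $L=\log\frac{Nd}{\theta p}$. Suppose that
$$\rho^2d^2\ \ge\ C\,L^3\,(S+dL).$$
Then for every $S$-bit algorithm there are a unit vector $u$ and an adversary obeying Assumption 1 with $\mathcal D=\mathcal D_u$ such that, with probability at least $1-p$,
$$(w_t^\top u)^2\le 12L/d\qquad\text{for all }t\le N.$$
The expected regret is at least $\delta N/2$.

For example, fix $\theta,\rho,p$ and $\alpha\in(0,3/4]$. An algorithm with $d^{2-\alpha}$ bits then finds no warm start, and has linear regret, for $\exp(\Omega(d^{\alpha/3}))$ rounds.

**Theorem 2 (upper bounds).** Under Assumption 1, with $R,V,\lambda_1,\delta$ known, there are deterministic polynomial-time algorithms whose regret is, with probability at least $1-p$, at most
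$$O\Big(\frac{R^4}{\delta}\sqrt{N\log\frac{dN}p}\Big)+R^2\,\mathrm{poly}\Big(d,\frac{R^2}\delta\Big)\log\frac{dN}{p}.$$
They store $O(d)$ numbers if a warm start is supplied, and $O(d+\rho^2d^2)$ numbers otherwise. Each number has $O(\log\frac{dNR^2}{\delta p})$ bits.

**Corollary 1.** Let $1/d\le\theta\le1/3$, $0\le\rho\le1/100$ and $N=d^c$, where $c$ is any sufficiently large fixed integer. The least memory that guarantees expected regret at most $\delta N/4$, for all $\mathcal D_u$ and all adversaries, is $\tilde\Theta(d+\rho^2d^2)$ bits. Given a warm start, $\tilde O(d)$ bits suffice.

The formula has a simple explanation for a learner who tracks an $m$-dimensional subspace. The spike initially acts on that subspace with strength $\delta\sqrt{m/d}$, while the cross terms $q_tv_t^\top$ can act with strength $V\sqrt{\lambda_1}$. The two balance at $m=\rho^2d$.

#### 2.2.1 What the adversary must see

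The adversary of Theorem 1 uses the state and the current sample. On the hard distributions, neither can be dispensed with.

**Proposition 1.** In each of the following cases, a warm start can be found with probability at least $0.9$ from $\mathrm{poly}(d,R^2/\delta)$ samples, storing $O(d)$ real numbers.

(a) The learner's random initial vector is hidden from the adversary.

(b) $\mathcal D=\mathcal D_u$, and each $v_t$ is chosen before $q_t$ is drawn. The state may be visible.

## 3 Analysis

The adversary is too weak to make even one sample look like pure noise. We must therefore show that the information leaking through does not accumulate. The proof of Theorem 1 has three ingredients.

1. Let $U_t(u,s)$ be, roughly, the chance of finding $u$ from state $s$ against the best adversary. We track $\Phi_t=\mathbb E_W\max_s\mathbb E_{u\in W}U_t(u,s)$, where $W$ is a random subspace of dimension about $d/2$. This lets the learner choose its state with knowledge of a subspace containing $u$, which is still not enough to guess $u$.
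2. To compare $\Phi_t$ with $\Phi_{t+1}$, we shrink one sample and its perturbation continuously to a point. At a maximizer, the Hessian averaged over $u\in W$ is essentially negative semidefinite.
3. A state of $S$ bits says little about $W$. As a result, the negative average cancels the benefit of the spike, up to $\tilde O(\sqrt S/d)$ times the size of the Hessian. The perturbation pays for this remainder.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a subspace $W$, $P_W$ is the orthogonal projector and $\mathbb E_{u\in W}$ is the uniform average over its unit sphere. Constants in $O(\cdot)$ are universal. We use three standard facts.

- **(F1)** If $F$ is 1-Lipschitz and $\xi$ is standard Gaussian, then $\Pr(F(\xi)>\mathbb EF+t)\le e^{-t^2/2}$ [3]. If $u$ is uniform on the sphere of a $k$-dimensional subspace and $\|w\|\le 1$, then $\Pr((w^\top u)^2>\beta)\le2e^{-k\beta/2}$ [2].
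- **(F2)** If $F$ is 1-Lipschitz on $SO(n)$ in the Frobenius norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-cnt^2}$ under Haar measure, for a universal $c>0$ [17, Chapter 5].
- **(F3)** The Gaussian noise operator $T_\tau$ multiplies the degree-$n$ Hermite component by $\tau^n$. For $0\le\tau\le1$ it satisfies Nelson's inequality $\|T_\tau\chi\|_{L^2}\le\|\chi\|_{L^{1+\tau^2}}$ [12, Chapter 11].

In Lemmas 1–3, $K$ is a parameter with $K\ge\max\{3,\log d\}$ and $d\ge20K^3$. We set
$$\zeta=e^{-K},\qquad j=\lfloor d/4\rfloor\ge4K^3.$$
The subspace $W\subset\mathbb R^d$ is uniformly random of dimension $2j$, and $H\subset W$ is uniformly random of dimension $j$.

### 3.1 Two lemmas on random subspaces

The first lemma says that an average over $H$ is close to the average over $W$, even for functions supported on rare sets. The use of hypercontractivity to control sampling by a random subspace follows Klartag and Regev [11].

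**Lemma 1.** Fix $W$. Let $A$ be a Borel matrix-valued function on its sphere with $\|A\|_F\le1$. Put $A_W=\mathbb E_{u\in W}A(u)$ and $A_H=\mathbb E_{u\in H}A(u)$. Then
$$\mathbb E_H\|A_H-A_W\|_F\le\frac{eK}{\sqrt j}\,\mathbb E_{u\in W}\|A(u)\|_F+2\zeta .$$

*Proof.* Identify $W$ with $\mathbb R^{2j}$ and extend $A$ by $A(z)=A(z/\|z\|)$. Generate $H$ as the range of a standard Gaussian matrix $Z\in\mathbb R^{2j\times j}$. Let $\tilde A(Z)=\mathbb E_\omega A(Z\omega)$, with $\omega$ uniform on $\{\pm j^{-1/2}\}^j$.

Given $H$, the direction of $Z\omega$ is uniform in $H$, so $\mathbb E[\tilde A\mid H]=A_H$. For an independent copy $\omega'$, the vectors $Z\omega$ and $Z\omega'$ are, given $\omega,\omega'$, standard Gaussians with correlation $\tau=\omega^\top\omega'$. Let $\alpha_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $A$, so that $\sum_n\alpha_n\le1$. Jensen's inequality gives
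$$\mathbb E\|A_H-A_W\|_F^2\le\mathbb E\|\tilde A-A_W\|_F^2=\sum_{n\ge1}\mathbb E[\tau^n]\,\alpha_n .$$

The variable $\tau$ is an average of $j$ independent signs. Its odd moments vanish, $\mathbb E\tau^2=1/j$, and $\Pr(|\tau|>1/K)\le2e^{-j/(2K^2)}\le2\zeta^2$. Thus $\mathbb E\tau^n\le K^{2-n}/j+2\zeta^2$ for all $n\ge1$.

Let $\chi=\|A\|_F$ and $\bar\chi=\mathbb E\chi$. Since $\|T_\tau A\|_F\le T_\tau\chi$ pointwise, (F3) and $\chi\le1$ give
$$\Big(\sum_{n\ge0}K^{-n}\alpha_n\Big)^{1/2}\le\|T_{1/\sqrt K}\,\chi\|_{L^2}\le\|\chi\|_{L^{1+1/K}}\le\bar\chi^{K/(K+1)}\le e\bar\chi+\zeta .$$
For the last step, separate the cases $\bar\chi\ge e^{-K-1}$ and $\bar\chi<e^{-K-1}$. Hence
$$\mathbb E\|A_H-A_W\|_F\le\frac K{\sqrt j}(e\bar\chi+\zeta)+\sqrt2\,\zeta,$$
and the claim follows from $K/\sqrt j\le1/2$. ∎

The next lemma is where the memory bound enters.

**Lemma 2.** Let $|\mathcal I|\le e^M$ with $K\le M\le2d^2$. For unit $u\in\mathbb R^d$ and $i\in\mathcal I$, let $A(u,i)$ be a symmetric $d\times d$ matrix, Borel in $u$, with $\|A(u,i)\|_F\le1$. Let $i(W)\in\mathcal I$ be any measurable function of $W$. Draw $u$ uniformly from the sphere of $W$, and write $A=A(u,i(W))$ and $A_W=\mathbb E[A\mid W]$. Then
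$$\mathbb E\,u^\top Au\le3\,\mathbb E\|A_W\|_*+O\Big(\frac{K\sqrt M}{d}\Big)\,\mathbb E\|A\|_F+O(\sqrt d\,\zeta).$$

*Proof.* Draw $W$, then $H\subset W$, then $u$ uniformly from the sphere of $H$. Let $A_H=\mathbb E[A\mid W,H]$, and set
$$a=\frac{j-1}{2j-1}\le\frac12,\qquad b=\frac{d-2j}{d-j}\ge\frac23 .$$
By rotational symmetry,
$$\mathbb E[P_H\mid W,u]=(1-a)uu^\top+aP_W,\qquad \mathbb E[P_W\mid H]=bP_H+(1-b)I .$$
Define $\Gamma=P_W-bP_H-(1-b)I$. It has conditional mean zero given $H$. Its eigenvalues are $0$, $b$ and $b-1$, so $\|\Gamma\|=b$. Moreover,
$$\mathbb E\langle A_H,\Gamma\rangle=\mathbb E\langle A,\Gamma\rangle=\mathbb E\big\langle A_W,(1-ab)P_W-(1-b)I\big\rangle-b(1-a)\,\mathbb E\,u^\top Au .$$
The matrix paired with $A_W$ has eigenvalues $b(1-a)$ and $b-1$, and $1-b\le\frac13\le b(1-a)$. Therefore
$$\mathbb E\,u^\top Au\le\mathbb E\|A_W\|_*+\frac{\mathbb E|\langle A_H,\Gamma\rangle|}{b(1-a)}.\tag{1}$$

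Now condition on $H$. Then $P_W=P_H+OP_0O^\top$, where $P_0$ is a fixed projector inside $H^\perp$ and $O$ is a Haar rotation of $H^\perp$. For a fixed matrix $B$, the function $\langle B,\Gamma\rangle$ of $O$ has mean zero and is $2\|B\|_F$-Lipschitz. By (F2), there is $\mu=O(\sqrt{M/d})$ such that
$$\Pr\big(|\langle B,\Gamma\rangle|>\mu\|B\|_F\ \big|\ H\big)\le e^{-2M}.\tag{2}$$

Define the norm
$$\mathcal N(B)=\min\{\,b\|B'\|_*+\mu\|B''\|_F:\ B=B'+B''\,\}.$$
For each $i\in\mathcal I$, the matrix $B_i=\mathbb E_{u\in H}A(u,i)$ depends only on $H$. Take an optimal decomposition of each $B_i$. Bound the first part using $\|\Gamma\|=b$, and apply (2) to the second. By a union bound, with conditional probability at least $1-\zeta$ we have $|\langle B_i,\Gamma\rangle|\le\mathcal N(B_i)$ for all $i$.

On this event, since $A_H=B_{i(W)}$,
$$|\langle A_H,\Gamma\rangle|\le\mathcal N(A_H)\le b\|A_W\|_*+\mu\|A_H-A_W\|_F .$$
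Off the event, $|\langle A_H,\Gamma\rangle|\le\|\Gamma\|_F\le\sqrt d$. So (1) yields
$$\mathbb E\,u^\top Au\le3\,\mathbb E\|A_W\|_*+3\mu\,\mathbb E\|A_H-A_W\|_F+3\sqrt d\,\zeta .$$
Finally, apply Lemma 1 conditionally on $W$, which fixes $i(W)$, and use $\mu=O(\sqrt d)$ in the error term. ∎

### 3.2 One round

**Lemma 3.** There is a universal constant $C_1$ such that the following holds. Let $|\mathcal S|\le2^S$ with $S\le d^2$, let $\theta\in(0,1/3]$, and let
$$C_1\,\theta\,K^{3/2}\,\frac{\sqrt{S+dK}}{d}\le r\le1 .$$
Let $f(u,s,y)\in[0,1]$ be Borel in $u$ and 1-Lipschitz in $y\in\mathbb R^d$. Then, with $q\sim N(0,\Sigma_u)$,
$$\mathbb E_W\max_s\mathbb E_{u\in W}\mathbb E_q\min_{\|v\|\le r}f(u,s,q+v)\ \le\ \mathbb E_W\max_s\sup_y\mathbb E_{u\in W}f(u,s,y)+O(d\zeta).$$

Thus a perturbed sample is worth no more than the best input chosen with knowledge of $W$ alone.

*Proof.* For $\sigma\in[0,1]$ define
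$$\varphi_\sigma(u,s,z)=\min_{\|v\|\le\sigma r}f(u,s,z+v),\qquad g_\sigma(u,s,y)=\mathbb E_q\,\varphi_\sigma(u,s,y+\sigma q),$$
$$\Psi(\sigma)=\mathbb E_W\max_{s,y}\big\{\mathbb E_{u\in W}\,g_\sigma(u,s,y)-\zeta\|y\|^2\big\}.$$
The maximum is attained, and every maximizer has $\|y\|\le\zeta^{-1/2}$.

The left side of the lemma is at most $\Psi(1)$, and the first term on the right is at least $\Psi(0)$. Both $g_\sigma$ and $\Psi$ are Lipschitz in $\sigma$ with constant $r+\mathbb E\|q\|\le d$. In particular $\Psi(\zeta)-\Psi(0)\le d\zeta$. It therefore suffices to show that $\Psi'(\sigma)\le O(d\zeta)$ at every point of differentiability $\sigma\in(\zeta,1)$. Fix such a $\sigma$.

**Step 1: the Hessian.** We suppress $u$ and $s$. The function $\varphi_\sigma$ is 1-Lipschitz, so it is differentiable almost everywhere. Write $\nabla\varphi$ for its gradient at $y+\sigma q$. The function $g_\sigma$ is smooth in $y$, and Gaussian integration by parts gives
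$$A(u,s,y):=\sigma\nabla_y^2g_\sigma=\mathbb E_q\big[\nabla\varphi\;q^\top\big]\Sigma_u^{-1}=\frac1\sigma\,\mathbb E_q\big[\varphi_\sigma(y+\sigma q)\,(\Sigma_u^{-1}qq^\top\Sigma_u^{-1}-\Sigma_u^{-1})\big].\tag{3}$$
By the last expression, $A$ is $(2d/\zeta)$-Lipschitz in $y$ in the Frobenius norm.

For $\|B\|_F\le1$, the middle expression gives $\langle A,B\rangle\le\mathbb E[\|\nabla\varphi\|\,Y]$, where $Y=\|B\Sigma_u^{-1}q\|$. Since $\Sigma_u\succeq I$, the variable $Y$ is a 1-Lipschitz function of a standard Gaussian, with $\mathbb EY\le1$. Hence $\|A\|_F\le1$.

Since $2\sqrt K\ge1+\sqrt{2K}$, (F1) gives $\mathbb E(Y-2\sqrt K)_+\le\zeta$. Taking the supremum over $B$,
$$\|A\|_F\le2\sqrt K\;\mathbb E_q\|\nabla\varphi\|+\zeta.\tag{4}$$

**Step 2: the derivative in $\sigma$.** Let $0<\tau<\sigma$ and $\|v\|\le\tau r$. The ball of radius $(\sigma-\tau)r$ around $z$ lies inside the ball of radius $\sigma r$ around $z+v$, so $\varphi_{\sigma-\tau}(z)\ge\varphi_\sigma(z+v)$. For almost every $q$, it follows that
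$$\begin{aligned}\varphi_{\sigma-\tau}\big(y+(\sigma-\tau)q\big)&\ge\max_{\|v\|\le\tau r}\varphi_\sigma(y+\sigma q-\tau q+v)\\&=\varphi_\sigma(y+\sigma q)+\tau\big(r\|\nabla\varphi\|-q^\top\nabla\varphi\big)+o(\tau).\end{aligned}$$
The difference quotients are bounded by $r+\|q\|$, so we may take expectations. By (3), $\mathbb E_q[q^\top\nabla\varphi]=\operatorname{tr}(A\Sigma_u)$. Together with (4), this gives
$$\limsup_{\tau\downarrow0}\frac{g_\sigma-g_{\sigma-\tau}}\tau\le\operatorname{tr}A+\theta\,u^\top Au-\frac r{2\sqrt K}\|A\|_F+\zeta.\tag{5}$$

**Step 3: the maximum principle.** Choose a maximizer $(s^*,y^*)$ in the definition of $\Psi(\sigma)$, measurably in $W$. This is possible because the objective is Borel in $W$ and continuous in $y$ on a compact ball. From now on let $A=A(u,s^*,y^*)$ and $A_W=\mathbb E_{u\in W}A$.

Using the same pair as a candidate at $\sigma-\tau$, (5) and Fatou's lemma give
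$$\Psi'(\sigma)\le\mathbb E\operatorname{tr}A_W+\theta\,\mathbb E\,u^\top Au-\frac r{2\sqrt K}\,\mathbb E\|A\|_F+\zeta.\tag{6}$$
The second-order condition at the global maximizer $y^*$ gives $A_W\preceq2\zeta I$. Consequently
$$\operatorname{tr}A_W+\|A_W\|_*\le4d\zeta.\tag{7}$$

**Step 4: the memory bound.** Round $y^*$ to a fixed net of mesh $\zeta^2/(2d)$ in the ball of radius $\zeta^{-1/2}$. This changes $A$ by at most $\zeta$ in the Frobenius norm. The net can be taken of size at most $(1+4d\zeta^{-5/2})^d\le e^{5dK}$.

Apply Lemma 2 with $\mathcal I$ the set of pairs of a state and a net point, and $M=S+5dK$. Undoing the rounding, we get
$$\mathbb E\,u^\top Au\le3\,\mathbb E\|A_W\|_*+O\Big(\frac{K\sqrt{S+dK}}d\Big)\mathbb E\|A\|_F+O(d\zeta).$$
Substitute this in (6), and use $3\theta\le1$ and (7):
$$\Psi'(\sigma)\le\Big[O\Big(\frac{\theta K\sqrt{S+dK}}{d}\Big)-\frac r{2\sqrt K}\Big]\mathbb E\|A\|_F+O(d\zeta).$$
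The bracket is nonpositive when $C_1$ is large enough. ∎

### 3.3 Proof of Theorem 1

Set $K=3L$, $r=V/3$ and $\beta=12L/d$. For large $C$, the hypothesis implies $d\ge CL^4\ge20K^3$ and $S\le d^2$. Since $\theta\rho/4\le r\le1$, it also implies the condition on $r$ in Lemma 3, and $r\ge\theta/d$. We first work with untruncated samples $q_t\sim N(0,\Sigma_u)$.

**The value functions.** Call round $t$ a *hit* if $(w_t^\top u)^2>\beta$, and let $c_t(u,s)$ be its probability given $s_t=s$. Let $P_t(s'\mid s,x)$ be the algorithm's transition probabilities. Put $U_{N+1}=0$, and define backwards in $t$:
$$F_t(u,s,z)=\sum_{s'}P_t(s'\mid s,z)\,U_{t+1}(u,s'),\qquad f_t(u,s,y)=\inf_{z\in\mathbb Q^d}\Big\{F_t(u,s,z)+\frac{\|z-y\|}r\Big\},$$
$$U_t(u,s)=\min\Big\{1,\ c_t(u,s)+\mathbb E_q\min_{\|v\|\le r}f_t(u,s,q+v)\Big\}.$$
These functions are Borel and take values in $[0,1]$. The function $f_t$ is $(1/r)$-Lipschitz in $y$.

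**The adversary.** Observe that
$$\min_{\|v\|\le r}f_t(u,s,q+v)=\inf_{z\in\mathbb Q^d}\big\{F_t(u,s,z)+(\|z-q\|/r-1)_+\big\}\le1 .$$
Given $s_t$ and $q_t$, the adversary lets $x_t$ be the first $z$, in a fixed enumeration of $\mathbb Q^d$, that comes within $\zeta$ of this infimum. Then $\|x_t-q_t\|\le3r=V$, and
$$F_t(u,s_t,x_t)\le\min_{\|v\|\le r}f_t(u,s_t,q_t+v)+\zeta.$$
By backward induction and a union bound, the probability of any hit, starting from $s_1$, is at most $U_1(u,s_1)+N\zeta$.

**The potential.** Let $\Phi_t=\mathbb E_W\max_s\mathbb E_{u\in W}U_t(u,s)$. Since $\dim W\ge d/3$, (F1) gives $\mathbb E_{u\in W}c_t(u,s)\le2e^{-2L}$ for every $W$ and $s$.

We have $f_t\le F_t$ on $\mathbb Q^d$, the function $f_t$ is Lipschitz in $y$, and $P_t$ does not depend on $u$. Hence
$$\sup_y\mathbb E_{u\in W}f_t(u,s,y)\le\max_{s'}\mathbb E_{u\in W}U_{t+1}(u,s').$$
Lemma 3, applied to $rf_t$, now gives
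$$\Phi_t\le\Phi_{t+1}+2e^{-2L}+O(d\zeta/r).$$

Let $u$ be uniform on the sphere of $\mathbb R^d$. It is independent of $s_1$, so $\mathbb E\,U_1(u,s_1)\le\Phi_1$. By (F1), truncation alters some sample with probability at most $Ne^{-d/2}$. So there is a $u$ for which the probability of any hit under $\mathcal D_u$ is at most
$$N\big(2e^{-2L}+O(d^2e^{-3L}/\theta)+e^{-d/2}\big)=O(p/d)\le p .$$

**The regret.** We have $\mathbb E(w_t^\top u)^2\le\beta+p\le1/5$, and $w_t$ is independent of $q_t$. Thus
$$\mathbb E\big[(u^\top q_t)^2-(w_t^\top q_t)^2\big]\ge4\delta/5 .$$
Replacing $q_t$ by $x_t$ changes each of the two expectations by at most $2V\sqrt{\lambda_1}+V^2\le3\rho\delta$. The expected regret against $u$ is therefore at least $\delta/2$ per round. ∎

### 3.4 Proofs of Theorem 2 and Corollary 1

As in [7], we read the data in blocks. For a block of length $\ell$, let $X=\frac1\ell\sum x_tx_t^\top$. Put $G=2R^2$, so that $0\preceq X\preceq GI$. A product $XB$ can be accumulated without storing $X$.

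**Lemma 4.** Let $4\rho\delta\le\epsilon\le\delta/25$ with $\epsilon>0$. There is $\ell(\epsilon)=O(R^4\epsilon^{-2}\log\frac{dN}p)$ such that, with probability at least $1-p/2$, all the consecutive blocks of this length satisfy $\|X-Q\|\le\epsilon$, whatever the perturbations.

*Proof.* By the matrix Hoeffding inequality [16] and a union bound, the empirical covariance $\hat Q$ of the $q_t$ in each block satisfies $\|\hat Q-Q\|\le\epsilon/4$. By Cauchy–Schwarz,
$$\|X-\hat Q\|\le2V\|\hat Q\|^{1/2}+V^2\le3V\sqrt{\lambda_1}\le3\epsilon/4 .\qquad∎$$

For a unit vector $w$, let $h=Xw-(w^\top Xw)w$. Call a unit vector $w'$ a *step* from $w$ if
$$\|w'-w-\eta h\|\le2\eta^2G^2 .$$
The exact OGA update normalizes $(I+\eta X)w$, which is proportional to $w+\eta h/(1+\eta w^\top Xw)$. Since $h\perp w$ and $\|h\|\le G$, this update is within $\frac32\eta^2G^2$ of $w+\eta h$. So it is a step, with room left for rounding.

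Part (iii) of the next lemma is a direct form of the rank-one projection argument of [7].

**Lemma 5.** Suppose $\|X-Q\|\le\epsilon\le\delta/25$ and $\eta\le\eta(\epsilon):=\epsilon\delta/(4G^3)$. Let $w'$ be a step from $w$.

(i) If $\Delta(w)\le\delta/4$, then $\Delta(w')\le\max\{\Delta(w),\delta/8\}$.

(ii) If $\Delta(w)\ge\delta/8$ and $u^\top w\ge16\epsilon/\delta$, then $u^\top w'\ge u^\top w+\eta\epsilon/2$.

(iii) If $\Delta(w)\le\delta/4$, then for every unit vector $z$,
$$z^\top Xz-w^\top Xw\le\frac{(z^\top w')^2-(z^\top w)^2}\eta+4\eta G^2 .$$

*Proof.* Let $\bar h=Qw-(w^\top Qw)w$, so that $\|h-\bar h\|\le\epsilon$.

(i) A step moves $w$ by at most $2\eta G$, so it changes $\Delta$ by at most $4\eta G^2\le\delta/16$. This settles the case $\Delta(w)\le\delta/16$. Otherwise, $(Q-\lambda_1I)(Q-\lambda_2I)\succeq0$ gives
$$\|\bar h\|^2\ge\Delta(w)\big(\delta-\Delta(w)\big)\ge\delta^2/25 .$$
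Hence $h^\top Qw=h^\top\bar h\ge\|\bar h\|(\|\bar h\|-\epsilon)\ge0.032\,\delta^2$. By convexity,
$$\Delta(w)-\Delta(w')\ge2(w'-w)^\top Qw\ge0.064\,\eta\delta^2-4\eta^2G^3\ge0 .$$

(ii) We have $u^\top h\ge u^\top\bar h-\epsilon=\Delta(w)\,u^\top w-\epsilon\ge\epsilon$, and $2\eta^2G^2\le\eta\epsilon/2$.

(iii) For a unit vector $y\perp w$ we have $y^\top Qy+w^\top Qw\le\lambda_1+\lambda_2$. Hence $w^\top Xw-y^\top Xy\ge\delta-2\Delta(w)-2\epsilon\ge0$. Splitting $z$ along $w$ and $w^\perp$ then gives
$$z^\top Xz-w^\top Xw\le2(z^\top w)(z^\top h).$$
On the other hand, $(z^\top w')^2\ge(z^\top w)^2+2\eta(z^\top w)(z^\top h)-4\eta^2G^2$. Combining the two proves the claim. ∎

> **Algorithm 1: computing a warm start.**
>
> Set $\epsilon=\delta\max\{4\rho,\frac1{25\sqrt d}\}$, $m=\lceil d\,(16\epsilon/\delta)^2\rceil$ and $\eta=\eta(\epsilon)$. Use blocks of length $\ell(\epsilon)$. For $i=1,\dots,d$:
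>
> 1. Set $B=[e_i,\dots,e_{i+m-1}]$, with indices modulo $d$.
> 2. For each of the next $\lceil2/(\eta\epsilon)\rceil$ blocks, replace $B$ by an orthonormal basis of the range of $(I+\eta X)B$.
> 3. On one more block, compute a top eigenpair $(\nu,c)$ of $B^\top XB$. If $\nu$ is the largest so far, set $w=Bc$.
>
> Return $w$.

*Proof of Theorem 2.* Given a warm start, run OGA with $\epsilon=\delta/25$ on $T=\lfloor N/\ell\rfloor$ blocks of length $\ell=\ell(\epsilon)$, with $\eta=\min\{\eta(\epsilon),1/(G\sqrt T)\}$. By Lemma 5(i), every iterate is a warm start. Summing (iii), and allowing $\ell G$ for an incomplete block, the regret is at most
$$\ell/\eta+4\eta G^2\ell T+\ell G\le5G\sqrt{N\ell}+\ell/\eta(\epsilon)+\ell G .$$
This is within the stated bound.

Without a warm start, first run Algorithm 1 while predicting arbitrarily. It stores $O(dm)=O(d+\rho^2d^2)$ numbers. It lasts $\mathrm{poly}(d,R^2/\delta)\log\frac{dN}p$ rounds, each costing at most $G$ in regret.

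The average of $\|B^\top u\|^2$ over the $d$ initial matrices is $m/d$. So for some $i$, the initial range of $B$ contains a unit vector $z$ with $u^\top z\ge\sqrt{m/d}\ge16\epsilon/\delta$. The later ranges contain successive steps from $z$. By (ii), these reach $\Delta\le\delta/8$ within $\lceil2/(\eta\epsilon)\rceil$ blocks, and by (i) they stay there. This run therefore has $\nu\ge\lambda_1-\delta/8-\epsilon$. The returned vector satisfies $\Delta(w)\le\delta/8+2\epsilon<\delta/4$, and we continue with OGA.

Finally, scale so that $R=1$ and round stored numbers to a sufficiently small inverse polynomial in $dNR^2/(\delta p)$. The matrices $B$ stay nearly orthonormal, and $I\preceq I+\eta X\preceq2I$. So for each unit vector in the current range, the next range contains a unit vector within $\eta^2G^2/2$ of its exact update. That vector is still a step, so the analysis is unchanged. The slack in $\delta/8+2\epsilon\le0.205\,\delta$ absorbs the rounding in line 3. ∎

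*Proof of Corollary 1.* The upper bounds follow from Theorem 2 with $p=1/N$. For the lower bound take $p=1/10$, so that $L=O(\log d)$. If $\rho^2d\ge2CL^4$, Theorem 1 forces $S\ge\rho^2d^2/(2CL^3)$.

Otherwise $\rho^2d^2=\tilde O(d)$, and it suffices to show $S=\Omega(d)$. Take $v_t=0$ and $u$ uniform on the sphere. Summing (F1) over rounds and states, the probability that $(w_t^\top u)^2>1/10$ for some $t$ is at most $2N2^Se^{-d/20}$. This is below $1/10$ unless $S=\Omega(d)$. When it is, the regret calculation of Section 3.3 gives expected regret at least $\delta N/2$. ∎

### 3.5 Proof of Proposition 1

(a) Run exact OGA for $T$ blocks from a hidden uniform unit vector $w$, with $\epsilon=\delta/25$ and $\eta=\eta(\epsilon)$. Predict $e_1$ meanwhile. The product $\Pi$ of the matrices $I+\eta X$ is then independent of $w$. On the event of Lemma 4, every unit vector $z$ satisfies
$$\big|\log\|(I+\eta X)z\|-\eta(\lambda_1-\Delta(z))\big|\le\eta\epsilon+\eta^2G^2\le\eta\delta/20 .$$
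By Lemma 5(i), the trajectory from $u$ has $\Delta\le\delta/8$ throughout. If the trajectory from $w$ does not end at a warm start, it has $\Delta>\delta/4$ throughout. In that case $\|\Pi w\|\le e^{-\eta\delta T/40}\|\Pi\|$.

But $\|\Pi w\|\ge\|\Pi\|\,|w^\top z_0|$, where $z_0$ is a top right singular vector of $\Pi$, and $|w^\top z_0|=\Omega(d^{-1/2})$ with probability $0.99$. So $T=O(\log d/(\eta\delta))$ blocks suffice.

(b) By [5, Lemmas 3.1 and 3.2], there are $n=O(d)$ vectors $a_i$ for which the seminorm $\|B\|_a=\frac1n\sum_i|a_i^\top Ba_i|$ has two properties:

- $\|B\|_a\le2\|B\|_*$ for all symmetric $B$;
- $\|B\|_a\ge\frac12\|B\|$ for all symmetric $B$ of rank at most two.

Build these vectors into the algorithm, and accumulate the numbers $a_i^\top Xa_i$ over one block of length $\ell$.

The matrix $X-Q$ is the sum of $\frac1\ell\sum v_tv_t^\top$ and an average of martingale differences of Frobenius norm $O(R^2)$. The first term has nuclear norm at most $V^2\le10^{-4}\delta$. The second has expected nuclear norm $O(R^2\sqrt{d/\ell})$. So for polynomial $\ell$, we have $\|X-Q\|_*\le\delta/20$ with probability at least $0.9$.

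Return a unit vector $w$ minimizing $\|X-\gamma I-\delta ww^\top\|_a$. Comparing with $u$ gives
$$\tfrac\delta2\|ww^\top-uu^\top\|\le2\|X-Q\|_a\le\delta/5 .$$
Hence $\Delta(w)=\delta\|ww^\top-uu^\top\|^2\le\delta/4$. ∎

## 4 Discussion

Against perturbations that react to the sample and to the learner, keeping regret low near the principal component takes linear memory, while getting there takes $\tilde\Theta(d+\rho^2d^2)$ bits. In this setting, no better analysis or algorithm can remove the warm start from a linear-memory guarantee with constant $\rho$ and a polynomial horizon.

Several questions remain. Some limit on the horizon is necessary, since testing every point of a net finds a warm start with $\tilde O(d)$ bits in $e^{\tilde O(d)}$ rounds. Our bound for linear memory reaches only $\exp(\Omega(d^{1/4}))$ rounds. Our adversary solves a dynamic program, and we do not know whether an efficient one exists. Finally, Proposition 1(b) uses the flat noise spectrum of $\mathcal D_u$. For general covariances, we do not know the memory needed against an adversary who sees the state but not the current sample.
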